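# NORMAL FORMS IN HILBERT SPACE: ISOTONE CONES AND ERGODIC FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-dimensional normal decomposition system the normal forms fill a chamber of a finite reflection group. We ask which cones replace these chambers in Hilbert space, where decompositions are allowed to be approximate. If the decomposing isometries need not form a group, the answer is complete: a closed convex cone with dense span in a separable Hilbert space occurs exactly when the projection onto it preserves the order it defines. For finite-dimensional cones the decompositions can be made exact, so a planar wedge of any angle up to $\pi/2$ is the range of a Fan–Theobald–von Neumann system. If a group is required, we show that every ergodic probability-preserving flow gives an irreducible system, whose cone determines the flow up to time reversal. The same cones yield a sharp von Neumann trace inequality for each type III factor with separable predual whose flow of weights preserves a probability measure.

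**Key words.** normal decomposition system, isotone projection cone, Weyl chamber, rearrangement, trace inequality, ergodic flow, flow of weights

**AMS subject classifications.** Primary, 46C05, 15A45; Secondary, 37A10, 46L51, 47H07

## 1. Introduction

The eigenvalues of a symmetric matrix lie in the cone of nonincreasing vectors, and singular values lie in the cone of nonincreasing nonnegative vectors. Which other cones can play this part? Is the answer the same in infinite dimensions?

Lewis [13] supplied a setting for these questions. His *normal decomposition systems* consist of a Euclidean space $X$, a closed group $\mathcal G$ of orthogonal operators, and a $\mathcal G$-invariant map $\gamma:X\to X$. Every point has the form $x=A\gamma(x)$ with $A$ in $\mathcal G$, and $\langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle$ for all $x$ and $w$. He proved that the range of $\gamma$ is a closed convex cone. It is now known to be a chamber of a finite reflection group [20, 16, 12]. In particular, the only planar angles that occur are $\pi/k$.

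Lewis treats finite dimensionality as a convenience, but removing it requires some adjustment. A sequence in $\ell^2$ with infinite support and one zero entry is not a signed permutation of its decreasing rearrangement. We must therefore either accept approximate decompositions or give up the group, as Gowda [6, 7] and Bùi, Bùi, and Clason [4] do. The familiar infinite-dimensional examples are built from norms, absolute values, and decreasing rearrangements. We know of no earlier attempt to determine the possible cones.

A small example shows how much changes. Take independent vectors $\alpha_1,\alpha_2$ in $\mathbf R^2$ with $\langle\alpha_1,\alpha_2\rangle\le0$, and let $D$ be the wedge on which both $\langle\alpha_i,\cdot\rangle$ are nonnegative. Given functions $r_1,r_2$ whose moduli lie between positive constants, solve
$$b'=-\tfrac12\sum_i r_i^2\langle\alpha_i,b\rangle\alpha_i$$
and record the outputs $r_i\langle\alpha_i,b\rangle$. The map from $b(0)$ to the output is a linear isometry of $\mathbf R^2$ into $L^2((0,\infty);\mathbf R^2)$. As $r$ varies, the images of $D$ fill a dense set, and sending each image back to $D$ can only increase inner products. The angle of $D$ need not divide $\pi$.

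We prove three main results, all allowing approximate decompositions.

* Without the group requirement, the separable cones that occur are exactly the *isotone projection cones* of Isac and Németh [9, 10] (Theorem 3.1). For finite-dimensional cones, exact decompositions give the same class.
* With a group, there is an irreducible system for every ergodic probability-preserving flow, and its cone determines the flow up to time reversal (Theorems 6.1 and 6.2). Any list extending the list of Weyl chambers would thus contain a classification of these flows up to reversal.
* These cones describe the action $x\mapsto uxv$ in a type III factor with separable predual, provided its flow of weights preserves a probability measure (Theorem 8.1). Here we build on work of Haagerup and Størmer [8].

We do not decide which isotone projection cones arise from groups.

## 2. Decomposition systems

Hilbert spaces are real. For a closed convex cone $D$, we write $D^+$ for the dual cone $\{p\mid\langle p,a\rangle\ge0\text{ for all }a\in D\}$ and $P$ for the nearest-point projection onto $D$. Recall that $Py$ is characterized by
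$$Py\in D,\qquad Py-y\in D^+,\qquad\langle Py-y,Py\rangle=0,\tag{2.1}$$
and that $Py$ and $y-Py$ are the gradients of $\frac12\|Py\|^2$ and $\frac12\|y-Py\|^2$.

DEFINITION 2.1. *Let $X$ and $Y$ be Hilbert spaces, $\mathcal A$ a family of linear isometries from $Y$ into $X$, and $\gamma:X\to Y$ a map whose range $D$ has dense span. We call $(X,\mathcal A,\gamma)$ a* decomposition system *with range $D$ if*

(a) *$\gamma(Aa)=a$ for all $A$ in $\mathcal A$ and $a$ in $D$,*

(b) *each $x$ in $X$ lies in the closure of $\{A\gamma(x)\mid A\in\mathcal A\}$, and*

(c) *$\langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle$ for all $x$ and $w$ in $X$.*

*The system is* exact *if the closure in* (b) *can be omitted. It is a* group system *if $Y\subset X$ and $\mathcal A$ consists of the restrictions to $Y$ of a group of orthogonal operators on $X$ leaving $\gamma$ invariant.*

By (b) the map $\gamma$ preserves norms, and then by (c) it is nonexpansive. Hence for a group, invariance together with (b) and (c) implies (a). Finite-dimensional group systems with closed group are precisely the systems of [13]. The next two results adapt arguments from that paper.

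PROPOSITION 2.2. *The range $D$ of a decomposition system is a closed convex cone, and*
$$\sup_{A\in\mathcal A}\langle x,Aa\rangle=\langle\gamma(x),a\rangle\qquad(x\in X,\ a\in D).\tag{2.2}$$

*Proof.* Properties (a) and (c) bound the supremum from above. If $A_k\gamma(x)\to x$, then $\langle x,A_ka\rangle\to\langle\gamma(x),a\rangle$, which proves (2.2).

Let $y$ lie in the closed convex cone generated by $D$, and fix $A$ in $\mathcal A$. The inequality $\langle y,a\rangle\le\langle\gamma(Ay),a\rangle$ holds for all $a$ in $D$, and hence for $a=y$. Since $\|\gamma(Ay)\|=\|y\|$, we obtain $y=\gamma(Ay)\in D$. □

In an exact system the supremum in (2.2) is attained, so $(X,Y,\gamma)$ is a Fan–Theobald–von Neumann system in the sense of [6].

PROPOSITION 2.3 (convex functions). *Let $h:D\to(-\infty,+\infty]$ be lower semicontinuous. Then $h\circ\gamma$ is convex if and only if $h$ is convex and $h(a)\le h(b)$ whenever $a,b\in D$ and $b-a\in D^+$.*

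*Proof.* By (2.2), for $0\le\lambda\le1$ the vector $\lambda\gamma(x)+(1-\lambda)\gamma(w)-\gamma(\lambda x+(1-\lambda)w)$ lies in $D^+$. This gives sufficiency.

Conversely, if $h\circ\gamma$ is convex then so is $h$, by (a). If $b-a\in D^+$, then (2.2) and separation put $Aa$ in the closed convex hull of $\mathcal Ab$. Hence $h(a)\le h(b)$. □

## 3. Isotone projections

A closed convex cone $D$ is an *isotone projection cone* if $y'-y\in D$ implies $Py'-Py\in D$. We allow $D$ to contain lines.

THEOREM 3.1 (ranges). *Let $D$ be a closed convex cone with dense span in a separable Hilbert space $Y$. Then $D$ is the range of a decomposition system if and only if it is an isotone projection cone. In that case $X$ can be chosen separable. If $Y$ is finite dimensional, the system can instead be chosen exact, with $X$ not necessarily separable.*

We prove necessity here and sufficiency in §§4 and 5.

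LEMMA 3.2. *If $D$ is the range of a decomposition system, then $a-P(a-b)\in D$ for all $a$ and $b$ in $D$.*

*Proof.* Put $u=P(a-b)$ and $c=a-u$, and fix $A$ in $\mathcal A$. By (2.2) the set
$$K=\{z\in X\mid b-\gamma(z)\in D^+\}$$
is closed and convex. It contains $\mathcal Ab$, so by (c) and (2.2) its support function is $\langle b,\gamma(\cdot)\rangle$.

Let $z$ be the point of $K$ nearest to $Aa$. By Moreau's decomposition, $Aa-z$ is the unique minimizer over $w\in X$ of the left-hand side of
$$\tfrac12\|Aa-w\|^2+\langle b,\gamma(w)\rangle\ \ge\ \tfrac12\|a-\gamma(w)\|^2+\langle b,\gamma(w)\rangle .$$
The right-hand side is least when $\gamma(w)=u$, and equality holds at $w=Au$. Thus $z=Ac$.

The point $A\gamma(Ac)$ also lies in $K$. Since $\gamma$ is nonexpansive, it is at least as near to $Aa$ as $Ac$ is. Therefore $c=\gamma(Ac)\in D$. □

*Proof of necessity in Theorem* 3.1. We first show that
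$$c\in D,\quad c-y\in D^+\quad\Longrightarrow\quad c-Py\in D^+.\tag{3.1}$$
Write $u=Py$ and $p=u-y$, and fix $b$ in $D$. For $t>0$ put
$$b_t=tu-P(tu-b),\qquad q_t=b-b_t .$$
Lemma 3.2 gives $b_t\in D$, and $\|b_t\|\le\|b\|$ because $P$ is nonexpansive. By (2.1), we have $q_t\in D^+$ and $\langle q_t,u\rangle=\langle q_t,b_t\rangle/t$, which tends to $0$ as $t\to\infty$. Also $\langle p,b_t\rangle=-\langle p,P(tu-b)\rangle\le0$. Hence
$$\langle c-u,b\rangle=\langle c,q_t\rangle-\langle u,q_t\rangle+\langle c-y,b_t\rangle-\langle p,b_t\rangle\ \ge\ -\langle u,q_t\rangle\to0,$$
which proves (3.1).

Taking $c=P(y+p)$ in (3.1), now for an arbitrary $p$ in $D^+$, gives
$$P(y+p)-Py\in D^+\qquad(y\in Y,\ p\in D^+).\tag{3.2}$$
It remains to pass to the dual order (compare [15]). Put $f=\frac12\|P(\cdot)\|^2$. For $b\in D$, $p\in D^+$, and $\epsilon>0$, (3.2) gives
$$f(y+b+\epsilon p)-f(y+b)-f(y+\epsilon p)+f(y)=\int_0^1\langle P(y+sb+\epsilon p)-P(y+sb),b\rangle\,ds\ge0 .$$
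Dividing by $\epsilon$ and letting $\epsilon\to0$ yields $\langle P(y+b)-Py,p\rangle\ge0$. Thus $P(y+b)-Py\in D^{++}=D$. □

## 4. Representation

Let $D$ be an isotone projection cone as in Theorem 3.1, and put $Y_0=D\cap-D$. Then $D$ is the orthogonal sum of $Y_0$ and a pointed isotone projection cone. A system for the latter, multiplied by the trivial system on $Y_0$, gives a system for $D$. So in §§4 and 5 we assume that $D$ is pointed and nonzero. We write $y\preceq y'$ when $y'-y\in D$.

We need coordinates to replace the numbers $\langle\alpha_i,b\rangle$ of the introduction. The first step is a lattice property, due to Isac and Németh [10] when $D-D=Y$. Part (iv) below is an abstract Lewy–Stampacchia inequality.

PROPOSITION 4.1. *There is a finite measure space $(\Omega,m)$, with $V=L^2(m)$ separable, and an injective linear contraction $V\to Y$ which, regarded as an inclusion, has the following properties.*

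(i) *$V\cap D$ is the set of nonnegative functions in $V$, and is dense in $D$.*

(ii) *$L^\infty(m)=\{y\in Y\mid-\lambda\mathbf 1\preceq y\preceq\lambda\mathbf 1\text{ for some }\lambda\}$.*

(iii) *$\langle\mathbf 1,v\rangle=\int v\,dm$ for all $v$ in $V$.*

(iv) *If $v\in V$, then $Pv\in V$ and $0\le Pv\le v^+$ almost everywhere.*

Here and in §5, unmarked norms and inner products of elements of $V$ are those of $Y$.

*Proof.* If $b\in D$ then $0\preceq P(-b)\preceq P0=0$, so $b\in D^+$ by (2.1). Thus inner products on $D$ are nonnegative.

Let $a,b\in D$. The projections onto $a-D$ and $b-D$ preserve $\preceq$ and fix every common lower bound of $a$ and $b$. Apply them alternately, starting from $a$. Every iterate dominates every common lower bound. Both sets contain $0$, so by Bregman's theorem [3] the iterates converge weakly to a point of their intersection. This point is the infimum of $a$ and $b$. Hence $D-D$ is a vector lattice.

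Choose a sequence $(a_k)$ dense in $\{a\in D\mid\|a\|\le1\}$, and put $e=\sum2^{-k}a_k$. Let $E$ consist of those $y$ with $-\lambda e\preceq y\preceq\lambda e$ for some $\lambda$. If $a\in D$ is orthogonal to $e$, then it is orthogonal to each $a_k$ and so vanishes. Therefore $\|y\|_1=\langle e,|y|\rangle$ is a lattice norm on $E$, additive on positive elements. By Kakutani's theorem [11], the completion of $E$ is a space $L^1(m)$ with $m$ finite and $e=\mathbf 1$. Thus $E$ is a dense sublattice of $L^1(m)$ contained in $L^\infty(m)$. Moreover,
$$|y|\preceq\lambda e\quad\Longrightarrow\quad\|y\|^2\le\langle|y|,|y|\rangle\le\lambda\|y\|_1.\tag{4.1}$$

Given a measurable $v$ with $|v|\le1$, choose $y_k$ in $E$ with $|y_k|\preceq e$ and $\|y_k-v\|_1\le4^{-k}$. By (4.1), the sequence $(y_k)$ converges in $Y$ to some $y$ in $E$, and the sums $t_k=\sum_{i\ge k}|y_{i+1}-y_i|$ converge in $Y$ and tend to zero. Since $|y-y_k|\preceq t_k$, we have $\|y-y_k\|_1\to0$. So $v=y$, which proves (ii).

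For a simple function $y=\sum c_i\chi_i$, where the indicators $\chi_i$ sum to $\mathbf 1$,
$$\|y\|^2\le\sum_{i,k}\tfrac12(c_i^2+c_k^2)\langle\chi_i,\chi_k\rangle=\int y^2\,dm .$$
By (4.1) this inequality extends to $E$. The inclusion of $E$ therefore extends to a contraction $j:V\to Y$, which satisfies (iii) and maps nonnegative functions into $D$.

Suppose $jv\in D$, and let $u=\min(v^-,1)$. For each $k$,
$$u\preceq jv^+=\min(v^+,k)+j\big((v^+-k)^+\big).$$
Since $u$ is disjoint from $\min(v^+,k)$ in the lattice $D-D$, we get $u\preceq j((v^+-k)^+)\to0$. So $u=0$ and $v\ge0$. This proves injectivity, and also (i), since $E$ contains each $a_k$. The adjoint of $j$ has dense range, so $V$ is separable.

For bounded $v$, isotonicity gives $0\preceq Pv\preceq Pv^+=v^+$, and (iv) follows from (ii). For general $v$, let $v_k$ be its truncations. Then $0\le Pv_k\le v^+$ and $Pv_k\to Pv$ in $Y$. Taking a weak cluster point in $V$ proves (iv). □

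## 5. Construction

We use the dense inclusions $V\subset Y\subset V^*$. A function $g$ in $V$ acts on $V$ in two ways: through the inner product of $Y$, and through the functional
$$Lg:v\mapsto\int gv\,dm .$$
By Proposition 4.1(iii), $L\mathbf 1=\mathbf 1$.

For $T>0$, let $\mathcal W$ be the space of functions $y\in L^2(0,T;V)$ with $y'\in L^2(0,T;V^*)$. We need the following standard facts [19, §§III.1 and III.4].

* The space $\mathcal W$ embeds continuously in $C([0,T];Y)$, and $C^1([0,T];V)$ is dense in it. The product rule holds for $\langle y(t),z(t)\rangle$.
* Suppose $F(t,\cdot):V\to V^*$ is measurable in $t$, uniformly Lipschitz, and uniformly strongly monotone, with $F(t,0)$ bounded. Then $y'+F(t,y)=0$ has a unique solution in $\mathcal W$ for each initial value in $Y$.

The next lemma uses the usual method for invariant convex sets; see, for example, [2].

LEMMA 5.1 (comparison). *Suppose $w\in\mathcal W$ satisfies $w(0)\in D$ and $w'=d-Lg$, where $d,g\in L^2(0,T;V)$, $d\ge0$, and $gw\ge0$ almost everywhere. Then $w(t)\in D$ for all $t$.*

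*Proof.* Put $z=w-Pw$. By Proposition 4.1(iv), $z$ lies pointwise between $0$ and $w$. We have
$$\tfrac12\|z(t)\|^2-\tfrac12\|z(0)\|^2=\int_0^t w'(s)\big(z(s)\big)\,ds .$$
Indeed, for $w$ in $C^1([0,T];V)$ this is the chain rule. If such functions $w_k$ converge to $w$ in $\mathcal W$, then the corresponding $z_k$ converge to $z$ in $C([0,T];Y)$. Being bounded in $L^2(0,T;V)$, they also converge weakly there, and the identity passes to the limit.

The integrand equals $\langle d,z\rangle-\int gz\,dm$. It is nonpositive, since $d\in D$, $-z\in D^+$, and $gz\ge0$. Hence $z=0$. □

Put $X=L^2((0,\infty)\times\Omega)$. A *control* is a measurable function $r$ on $(0,\infty)\times\Omega$ whose modulus lies between two positive constants. Given $y$ in $Y$, solve
$$b'=-\tfrac12L(r^2b),\qquad b(0)=y,\tag{5.1}$$
on $(0,\infty)$, and define $A_ry=rb$.

LEMMA 5.2 (angle contraction). *Each $A_r$ is a linear isometry from $Y$ into $X$. For all controls $r,\rho$ and all $a_0,b_0$ in $D$,*
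$$\langle A_\rho a_0,A_rb_0\rangle\le\langle a_0,b_0\rangle .$$

*Proof.* If $|r|\ge\delta>0$, then
$$\frac{d}{dt}\|b\|^2=-\int r^2b^2\,dm\le-\delta^2\|b\|^2 .$$
So $b(t)\to0$, and integration shows that $A_r$ is an isometry.

Let $a$ and $b$ be the solutions defining $A_\rho a_0$ and $A_rb_0$. They are nonnegative by Lemma 5.1, so
$$-\frac{d}{dt}\langle a,b\rangle=\int\tfrac12(\rho^2+r^2)\,ab\,dm\ge\int(\rho a)(rb)\,dm .$$
Now integrate over $(0,\infty)$. □

LEMMA 5.3 (decomposition). *The union of the cones $A_rD$ is dense in $X$.*

*Proof.* Call a function *admissible* if it lies between two positive constants. We claim that for admissible $q$ and $y_0$ in $V$, the equation
$$y'=L\big(q/(2y)\big),\qquad y(0)=y_0,\tag{5.2}$$
has a solution in $\mathcal W$ which is admissible uniformly for $t\in[0,T]$.

Choose positive constants with $c_0q\le y_0\le c_1q$ and $\kappa q\ge1/(2c_0)$, and put $c(t)=c_1+\kappa t$. Let $\ell:\mathbf R\to\mathbf R$ be continuous, equal to $1/(2u)$ for $u\in[c_0,c(T)]$, and of slope $-1$ elsewhere. The map $y\mapsto-L\ell(y/q)$ is Lipschitz and strongly monotone, so we can solve $y'=L\ell(y/q)$ with $y(0)=y_0$. Since $L\mathbf 1=\mathbf 1$,
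$$\begin{aligned}(y-c_0q)'&=\ell(c_0)\mathbf 1-L\big(\ell(c_0)-\ell(y/q)\big),\\(cq-y)'&=\big(\kappa q-\ell(c)\mathbf 1\big)-L\big(\ell(y/q)-\ell(c)\big).\end{aligned}$$
As $\ell$ is decreasing, Lemma 5.1 applies to both equations. Thus $c_0q\preceq y(t)\preceq c(t)q$ for all $t$. By Proposition 4.1(i) and (ii), these inequalities hold pointwise almost everywhere. So $y$ solves (5.2), proving the claim.

Now let $x\in X$ vanish after time $T$, and on $(0,T)$ be a step function of time with admissible modulus. Such functions are dense. Fix $\epsilon>0$. Applying the claim backward in time, one step after another, we find a uniformly admissible $b$ with
$$b'=-L\big(x^2/(2b)\big)\ \text{ on }(0,T),\qquad b(T)=\epsilon\mathbf 1 .$$
Put $r=x/b$ before time $T$ and $r=1$ afterward. Then $r$ is a control, $b(0)\in D$, and $b$ satisfies the differential equation in (5.1). Hence $A_rb(0)$ equals $x$ before time $T$, and its remaining part has norm $\epsilon\|\mathbf 1\|$. □

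*Proof of sufficiency in Theorem* 3.1. By Lemma 5.2, $\|a-b\|\le\|A_\rho a-A_rb\|$ for $a,b$ in $D$. So the formula $\gamma(A_ra)=a$ defines a nonexpansive map. By Lemma 5.3 it extends continuously to a map from $X$ onto $D$. Property (a) holds by definition, and (c) holds by continuity. If $A_{r_k}a_k\to x$ with $a_k\in D$, then $a_k\to\gamma(x)$, so $A_{r_k}\gamma(x)\to x$. This is (b).

Finally, suppose $Y$ is finite dimensional. Let $\widetilde X$ be the Hilbert space ultrapower of $X$ along a free ultrafilter $\omega$ on $\mathbf N$, and define $\widetilde\gamma((x_k))=\lim_\omega\gamma(x_k)$. Each sequence of controls gives an isometry $y\mapsto(A_{r_k}y)$ from $Y$ into $\widetilde X$. Properties (a) and (c) pass to the limit. Choosing $r_k$ with $\|x_k-A_{r_k}\gamma(x_k)\|<1/k$ decomposes $(x_k)$ exactly. □

## 6. Rearrangement along a flow

We turn to group systems. By a *flow* we mean an ergodic, measure-preserving Borel action $\varphi$ of $\mathbf R$ on a standard probability space $(Z,\nu)$. Write $U_tf=f\circ\varphi_t$, and let $\partial$ be the skew-adjoint generator of this group on $L^2(Z)$, with domain $H$. Define
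$$D_\varphi=\{f\in L^2(Z)\mid U_tf\le e^{t/2}f\text{ for all }t\ge0\}.$$
Letting $t\to\infty$ shows that the elements of $D_\varphi$ are nonnegative.

A flow is trivial, or a rotation of a circle, or aperiodic. The results of this section are immediate for the trivial flow, so we exclude it from the proofs. After discarding an invariant null set, there is then a Borel *cross-section*: a set which each orbit visits at a discrete set of times, unbounded in both directions. For an aperiodic flow, the gaps between visits can be made to exceed any given number [1, 17].

The *profiles* of a Borel function $f$ on $Z$ are the functions
$$f_z(s)=s^{-1/2}f(\varphi_{\log s}z)\qquad(s>0).$$
They satisfy
$$f_{\varphi_tz}(s)=e^{t/2}f_z(e^ts).\tag{6.1}$$
Conversely, any jointly Borel family satisfying (6.1) consists of the profiles of $z\mapsto f_z(1)$.

Write $|\cdot|$ for Lebesgue measure, and put $d_f(c,z)=|\{s\mid|f_z(s)|>c\}|$ for $c>0$. Integrating first in $z$ and using the invariance of $\nu$, we find
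$$\int_Zd_f(c,z)\,d\nu=c^{-2}\|f\|^2,\tag{6.2}$$
$$\int_Z|fg|\,d\nu=\frac12\int_0^\infty\!\!\int_Z\big|\{s\mid|f_z(s)|>1,\ |g_z(s)|>c\}\big|\,d\nu\,dc .\tag{6.3}$$

Let $f\in L^2(Z)$. By (6.2), after changing $f$ on an invariant null set, $d_f$ is finite everywhere. The decreasing rearrangements $f_z^*(s)=\inf\{c>0\mid d_f(c,z)\le s\}$ are jointly Borel and satisfy (6.1). They are therefore the profiles of the function
$$\gamma(f)(z)=f_z^*(1).$$

THEOREM 6.1 (flows). *Let $\mathcal G$ be the group of all orthogonal operators on $L^2(Z)$ leaving $\gamma$ invariant. Then $(L^2(Z),\mathcal G,\gamma)$ is a group system with range $D_\varphi$. This cone has dense span in $L^2(Z)$, and $\mathcal G$ acts irreducibly.*

*Proof.* By (6.2), $\gamma$ preserves norms. By Fubini's theorem, $f\in D_\varphi$ exactly when almost every profile agrees almost everywhere with a nonnegative nonincreasing function. So the range is $D_\varphi$. It contains $\int_0^\infty e^{-t/2}U_tg\,dt=(\frac12-\partial)^{-1}g$ for every $g\ge0$ in $L^2(Z)$, so its span contains $H$.

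The superlevel sets of the profiles of $\gamma(f)$ are initial intervals. Hence (6.3) gives
$$\langle f,g\rangle\le\frac12\int_0^\infty\!\!\int_Z\min\{d_f(1,z),d_g(c,z)\}\,d\nu\,dc=\langle\gamma(f),\gamma(g)\rangle .\tag{6.4}$$
This is (c). In particular $\gamma$ is continuous, so it suffices to prove (b) on a dense set.

Let $\eta(z)$ be the time since the last visit to a cross-section. The square-integrable functions $f=qe^{\eta/2}$, where $q$ is Borel with nonzero rational values, are dense. Each profile of such a function is nowhere zero and takes countably many values. Following Ryff [18], define
$$k_z(c,s)=d_f(c,z)+\big|\{s'<s\mid|f_z(s')|=c\}\big|,\qquad\rho_z(s)=k_z(|f_z(s)|,s).$$
Up to null sets, $\rho_z$ maps each level set of $|f_z|$ bijectively onto the corresponding level interval of $f_z^*$, preserving measure. Since $f_z$ never vanishes, these intervals fill $(0,\infty)$ up to a null set. Thus $\rho_z$ is an automorphism of Lebesgue measure, with $f_z^*\circ\rho_z=|f_z|$ almost everywhere. Its inverse is
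$$\pi_z(u)=\inf\{s>0\mid k_z(f_z^*(u),s)>u\}.$$

Both families are jointly Borel. We have $\rho_{\varphi_tz}(s)=e^{-t}\rho_z(e^ts)$, and likewise for $\pi$. Give all profiles the value zero at $0$ and $\infty$. Then the families
$$(Ag)_z=\operatorname{sign}(f_z)\,(g_z\circ\rho_z),\qquad(Bg)_z=\big(\operatorname{sign}(f_z)\,g_z\big)\circ\pi_z$$
satisfy (6.1), and define mutually inverse linear maps $A$ and $B$. They preserve $d_g$, and hence both $\gamma(g)$ and $\|g\|$. So $A\in\mathcal G$ and $A\gamma(f)=f$, proving (b).

Finally, $\mathcal G$ contains multiplication by every measurable sign. A nonzero closed invariant subspace therefore has the form $L^2(Z_0)$. By (b) it contains a nonzero element of $D_\varphi$. The support of that element is invariant modulo null sets, so $\nu(Z_0)=1$. □

We call two cones *isometric* if an orthogonal map between their closed spans carries one onto the other. Such a map need not respect pointwise values, so we must recover these from the geometry.

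THEOREM 6.2 (rigidity). *The cones of two ergodic probability-preserving flows are isometric if and only if one flow is isomorphic to the other or to its time reversal.*

*Proof.* The space $H$ consists of the $L^2$ functions that are locally absolutely continuous on almost every orbit, with derivative in $L^2$. It is a sublattice of $L^2(Z)$, and its bounded elements form an algebra and a core for $\partial$. Give $H$ the inner product
$$\mathcal E(u,v)=\tfrac14\langle u,v\rangle+\langle\partial u,\partial v\rangle,$$
and write $\mathcal E(u)=\mathcal E(u,u)$. Then $J=\frac12+\partial$ is an isometry of $H$ onto $L^2(Z)$. Let $H_+$ be the cone of nonnegative functions in $H$, and let $S$ be its dual cone with respect to $\mathcal E$. For $u\in H_+$,
$$\frac{d}{dt}\,e^{-t/2}\langle U_tf,u\rangle=-e^{-t/2}\langle f,JU_{-t}u\rangle .$$
It follows that $D_\varphi=JS$ and $D_\varphi^+=JH_+$.

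Time reversal changes none of $H$, $\mathcal E$, or $S$. This proves sufficiency. It also shows that both $h/2+\partial h$ and $h/2-\partial h$ are nonnegative for $h\in S$, so
$$|\partial h|\le h/2\qquad(h\in S).\tag{6.5}$$

Now suppose $D_\varphi$ and $D_{\varphi'}$ are isometric, and mark the objects belonging to $\varphi'$ with primes. We obtain an isometry $W$ of $(H,\mathcal E)$ onto $(H',\mathcal E')$ with $WS=S'$ and $WH_+=H'_+$. In particular $W$ is a lattice isomorphism. Suppose first that one of the flows, say $\varphi$, is aperiodic.

*Step* 1: *$W\mathbf 1=\mathbf 1$.* For $h\in S$ define
$$\Lambda(h)=\sup\{\mathcal E(h_1\vee\dots\vee h_k)\mid k\ge1,\ h_i\in S,\ h_i\le h\}.$$
This quantity is preserved by $W$. Almost everywhere, the derivative of a finite maximum is that of a function attaining it. So (6.5) passes to finite maxima, and for any flow
$$\Lambda(h)\le\tfrac12\|h\|^2=2\mathcal E(h)-2\|\partial h\|^2.\tag{6.6}$$

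Take a cross-section for $\varphi$ with gaps exceeding $n$. Define $h$ on each gap, of length $\ell$ and midpoint $t_0$, by
$$h=\frac{\cosh((t-t_0)/2)}{\cosh(\ell/4)}.\tag{6.7}$$
Then $h\in H$ and $h\le1$. Along an orbit, $e^{-t/2}Jh$ is constant on each gap and jumps down at each visit. Hence $h\in S$. Moreover,
$$(\partial h)^2\ge\tfrac14h^2-\epsilon_n,\qquad\epsilon_n=\tfrac14\cosh^{-2}(n/4).$$
The same inequality holds for finite maxima of the translates $U_qh\in S$, with $q$ rational. A sequence of these maxima increases to $\mathbf 1$, so $\Lambda(\mathbf 1)\ge\frac12-\epsilon_n$. Letting $n\to\infty$ gives $\Lambda(\mathbf 1)=2\mathcal E(\mathbf 1)$.

By (6.6) for $\varphi'$, we now have $\partial'W\mathbf 1=0$. Thus $W\mathbf 1$ is a nonnegative constant of energy $\frac14$, and so equals $\mathbf 1$.

*Step* 2: *recovering the flow.* Since $\int u\,d\nu=4\mathcal E(u,\mathbf 1)$, the map $W$ preserves integrals. It therefore extends to a lattice isometry of $L^1(Z)$ onto $L^1(Z')$ fixing $\mathbf 1$. Such a map is induced by an isomorphism of probability spaces, by which we identify $Z$ and $Z'$. Then $H=H'$ and $\langle\partial u,\partial v\rangle=\langle\partial'u,\partial'v\rangle$.

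For bounded $u,v$ in $H$,
$$\int v(\partial u)^2\,d\nu=\langle\partial(uv),\partial u\rangle-\tfrac12\langle\partial(u^2),\partial v\rangle .$$
Hence $(\partial u)^2=(\partial'u)^2$, and by polarization $\partial u\,\partial v=\partial'u\,\partial'v$ almost everywhere. Take for $u$ the function (6.7), whose derivative is almost nowhere zero. We obtain a measurable sign $\sigma$ with $\partial'v=\sigma\,\partial v$ for all bounded $v$ in $H$. Then
$$\langle\sigma,\partial v\rangle=\int\partial'v\,d\nu=0$$
on a core, so $\sigma$ is invariant and hence constant. Therefore $\partial'=\partial$ or $\partial'=-\partial$, as required.

*Step* 3: *circles.* It remains to distinguish periodic flows. If the period is $\ell$ and $f\in D_\varphi$, then $(\frac12-\partial)f$ is a positive measure on the circle. So $f$ is a positive superposition of translates of the periodic function $g$ equal to $e^{t/2}$ on $[0,\ell)$. Direct integration gives
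$$\frac{\langle g,U_tg\rangle}{\|g\|^2}=\frac{\cosh(\ell/4-t/2)}{\cosh(\ell/4)}\qquad(0\le t\le\ell).$$
The least cosine between nonzero elements of $D_\varphi$ is thus $1/\cosh(\ell/4)$, which determines $\ell$. □

## 7. Examples

EXAMPLE 7.1 (simplicial cones). A pointed closed convex cone spanning $\mathbf R^n$ is an isotone projection cone exactly when it has the form
$$\{a\mid\langle\alpha_i,a\rangle\ge0,\ i=1,\dots,n\}$$
for a basis $(\alpha_i)$ with $\langle\alpha_i,\alpha_k\rangle\le0$ whenever $i\ne k$ [9]. By Theorem 3.1, the pointed finite-dimensional ranges of exact systems are precisely these simplicial cones with no obtuse dihedral angle. They include every planar wedge of angle in $(0,\pi/2]$. The graph of nonorthogonal walls can be any finite graph, whereas for a finite reflection group it is a forest. We do not know whether a wedge whose angle is not of the form $\pi/k$ can be the range of a group system.

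EXAMPLE 7.2 (superharmonic functions). Let $O\subset\mathbf R^n$ be bounded and open, and give $Y=H_0^1(O)$ the Dirichlet inner product. The cone $D$ of weakly superharmonic functions has dense span, and $D^+$ consists of the nonnegative functions. The function $Py$ solves the obstacle problem with obstacle $y$, and so increases pointwise with $y$. This is (3.2), which we showed implies isotonicity. Hence $D$ is the range of a decomposition system. By (2.2), its normal form satisfies $\gamma(x+w)\le\gamma(x)+\gamma(w)$ almost everywhere on $O$.

EXAMPLE 7.3 (circles). For $0<\lambda<1$, take the flow of period $\log(1/\lambda)$. Restricting a profile to one period identifies its cone with
$$D_\lambda=\{F\in L^2(1,\lambda^{-1})\mid F\ge0\text{ nonincreasing},\ \operatorname{ess\,inf}F\ge\sqrt\lambda\,\operatorname{ess\,sup}F\}.$$
These cones form a continuum of pairwise nonisometric ranges of irreducible group systems.

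## 8. Consequences for von Neumann algebras

We finish by showing that the cones $D_\varphi$ arise from the action $x\mapsto uxv$ which motivated [13].

Let $M$ be a type III factor with separable predual. We recall Haagerup's construction of $L^p(M)$ from [21]. The crossed product $N$ of $M$ by a modular group carries a trace $\tau$ and a dual action $\theta$, with $\tau\circ\theta_t=e^{-t}\tau$. The space $L^p(M)$ consists of the $\tau$-measurable operators $x$ with $\theta_t(x)=e^{-t/p}x$. The space $L^1(M)$ is identified with the predual of $M$, and $\operatorname{tr}$ denotes evaluation at $1$. We give $L^2(M)$ the inner product $\operatorname{Re}\operatorname{tr}(x^*w)$.

Write $e_c(x)$ for the spectral projection of $|x|$ on $(c,\infty)$. Then $\|x\|^2=\tau(e_1(x))$ on $L^2(M)$. For positive $h\in L^1(M)$ and positive $a\in N$,
$$\tau(a^{1/2}ha^{1/2})=\operatorname{tr}\Big(h\int_{\mathbf R}\theta_t(a)\,dt\Big)\tag{8.1}$$
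whenever the integral is bounded.

The center of $N$ is an algebra $L^\infty(Z)$, on which $\theta_t(g)=g\circ\varphi_{-t}$ for an ergodic nonsingular action $\varphi$, the *flow of weights*. For positive $h\in L^1(M)$, define a functional on the center by $\widehat h(g)=\tau(e_1(h)g)$. Haagerup and Størmer [8] proved that
$$\inf_{u\text{ unitary in }M}\|uhu^*-k\|_1=\|\widehat h-\widehat k\|.\tag{8.2}$$
They also proved that the functionals $\widehat h$ are exactly the positive normal functionals $\chi$ on the center with $\chi\circ\theta_t\ge e^{-t}\chi$ for all $t>0$.

THEOREM 8.1 (singular values in type III). *Let $M$ be a type III factor with separable predual whose flow of weights $\varphi$ preserves a probability measure $\nu$ in its measure class. Then $L^2(M)$, with the operators $x\mapsto uxv$ for unitary $u,v$ in $M$, carries a group system whose range is an isometric copy of $D_\varphi$. In particular,*
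$$\sup_{u,v}\operatorname{Re}\operatorname{tr}(x^*uwv)=\int_Z\gamma(x)\gamma(w)\,d\nu\qquad(x,w\in L^2(M)).$$

*Proof.* We first construct the analogue of the diagonal matrices. Since $\nu$ is invariant, there is a positive $h_0\in L^1(M)$ with $\widehat h_0=\nu$. Applying $\theta_t$ gives $\tau(e_c(h_0)g)=c^{-1}\int g\,d\nu$ for central $g$. Let $s$ be the inverse of $h_0$ on its support. On that support, $s$ and the center generate a copy $\mathcal B$ of $L^\infty(Z\times(0,\infty))$, on which $\tau$ is the product measure $d\nu\,ds$ and
$$\theta_t(F)(z,s)=F(\varphi_{-t}z,e^ts).$$
The equations $\theta_t(F)=e^{-t/2}F$ say that $s^{1/2}F(\varphi_{-\log s}z,s)$ is independent of $s$. That is, $F(z,s)=f_z(s)$ for some $f$. By (6.2), the self-adjoint elements of $L^2(M)$ affiliated with $\mathcal B$ therefore form an isometric copy $Y$ of $L^2(Z)$.

For $x\in L^2(M)$, define $d_x(c,\cdot)\in L^1(Z)$ by
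$$\tau(e_c(x)g)=\int g(z)\,d_x(c,z)\,d\nu\qquad(g\text{ central}).$$
On $Y$ this agrees with the notation of §6. As an $L^1$-valued function, $d_x$ is nonincreasing and right continuous in $c$. So
$$F(z,s)=\inf\{c\in\mathbf Q,\ c>0\mid d_x(c,z)\le s\}$$
is, up to null sets, the unique nonnegative function that is nonincreasing in $s$ and has $d_F=d_x$. Both $\theta_t(F)$ and $e^{-t/2}F$ have this property for $\theta_t(x)=e^{-t/2}x$, so they are equal. Hence $F\in Y$, and we put $\gamma(x)=F$. The range of $\gamma$ is $D_\varphi$. Equivalent projections have the same trace against central elements, so
$$\gamma(uxv)=\gamma(x)=\gamma(|x|)=\gamma(|x^*|).$$

To prove (b), note that (8.2) gives unitaries $v_k$ with $v_k\gamma(x)^2v_k^*\to|x|^2$ in $L^1(M)$. By the Powers–Størmer inequality $\|h^{1/2}-k^{1/2}\|^2\le\|h-k\|_1$, we get $v_k\gamma(x)v_k^*\to|x|$. Let $x=u|x|$ be the polar decomposition, with $x\ne0$. Choose projections $p_k<u^*u$ increasing to $u^*u$. All nonzero projections of $M$ are equivalent, so $up_k$ extends to a unitary $u_k$. Then $\|u_k|x|-x\|\le2\|(1-p_k)|x|\|\to0$, which proves (b).

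To prove (c), suppose first that $x$ and $w$ are positive, and put $e=e_1(x)$. For $a=\frac12x^{-1}e$, the integral $\int\theta_t(a)\,dt$ is the support projection of $x$. Applying (8.1) to $h=x^{1/2}wx^{1/2}$ gives
$$\operatorname{tr}(xw)=\tfrac12\tau(ewe)=\frac12\int_0^\infty\tau\big(e\,e_c(w)\,e\big)\,dc .$$
For any central projection $p$, the integrand is at most $\tau(pe)+\tau((1-p)e_c(w))$. Minimizing over $p$ and using (6.4),
$$\operatorname{tr}(xw)\le\frac12\int_0^\infty\!\!\int_Z\min\{d_x(1,z),d_w(c,z)\}\,d\nu\,dc=\langle\gamma(x),\gamma(w)\rangle .$$
For general $x=u|x|$ and $w=v|w|$, apply the Cauchy–Schwarz inequality to the product of $|x|^{1/2}u^*v|w|^{1/2}$ and $|w|^{1/2}|x|^{1/2}$. This gives
$$|\operatorname{tr}(x^*w)|^2\le\operatorname{tr}(|x^*||w^*|)\operatorname{tr}(|x||w|)\le\langle\gamma(x),\gamma(w)\rangle^2 .$$
Thus (c) holds. The formula for the supremum follows from (b) and (2.2). □

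The hypothesis on the flow holds for every factor of type $\mathrm{III}_\lambda$ with $0<\lambda\le1$. For $\lambda<1$ the singular values fill the cone $D_\lambda$ of Example 7.3. For $\lambda=1$ the cone is a ray, and the statement amounts to the transitivity theorem of Connes and Størmer [5]. For every factor covered by the theorem, Proposition 2.3 describes all lower semicontinuous, unitarily invariant convex functions on $L^2(M)$ with values in $(-\infty,+\infty]$.

The invariant $d_x$ and the $L^1$ distance formula (8.2) are due to Haagerup and Størmer. Spectral scales for type III factors, and the states with $\widehat h$ invariant, are studied further in [14]. What Theorem 8.1 adds is the linear subspace $Y$ and the sharp inequality for inner products. Together they identify the space of orbit closures in $L^2(M)$ isometrically with a convex cone.
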